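# Sample size lower bounds for Bayesian inference on expanded junction trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for decomposable graphical models can be parallelized on expanded junction trees, which carry non-maximal cliques on a skeleton of fixed size (Elmasri, 2022). The extra cliques cancel from the likelihood, but they reweight the prior. This work makes two contributions that limit what the approach can achieve. Both concern well-conditioned Gaussian models on $p$ variables, with a decomposable graph of bounded degree, edge weights bounded away from zero, and a hyper inverse Wishart parameter prior.

First, we determine the growth of the sample size needed to recover the graph. Under the uniform prior on trees with $p$ nodes, every such graph needs $\exp\{\Omega(\sqrt p)\}$ observations, the no-edge graph needs exactly $2^{\sqrt p+O(\log p)}$, and a perfect matching needs $\exp(p^{1+o(1)})$. Charging a factor $p^{-\gamma}$ for each vertex of each clique makes the sample size polynomial if and only if $\gamma\ge 1/2$.

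Second, we show that such repairs have a computational price. Take any size-dependent clique-separator prior whose normalized clique weights are at least $p^{-a|C|^2}$. Either $p^a$ observations fail to recover the no-edge graph, or, for large samples, vertex-wise samplers need $p^{\Delta/2-O_a(1)}$ steps to mix on a graph of fixed maximum degree $\Delta$.

## 1 Introduction

A graphical model encodes the conditional independences of $p$ variables in a graph $G$. When $G$ is decomposable, conjugate priors give the marginal likelihood of the data $Y$ in closed form,

$$f(Y\mid G)=\frac{\prod_{C\in\mathrm{cl}(G)}f(Y_C)}{\prod_{S\in\mathrm{sep}(G)}f(Y_S)},\tag{1.1}$$

where $\mathrm{cl}(G)$ and $\mathrm{sep}(G)$ are the maximal cliques and the separators. Bayesian structure learning then reduces to exploring the decomposable graphs.

Giudici and Green (1999) explore them one edge at a time. Green and Thomas (2013) move between junction trees, and divide the target by the number of junction trees of the graph, as counted by Thomas and Green (2009). Elmasri (2022) fixes the number of tree nodes and lets them carry non-maximal cliques. Updates then leave the skeleton intact and can run in parallel. That work notes that graphs with more representations are sampled more often, and studies the effect numerically for $p=7$.

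For priors placed directly on graphs, moderate samples identify the true graph. Niu et al. (2021) prove posterior consistency from $n$ observations when $p=O(n^\alpha)$ with $\alpha<1/3$, and Lee and Cao (2021) allow $p>n$ under sparsity conditions. For the models studied here, a non-Bayesian estimator needs only $O(\log p)$ observations (Misra et al., 2020). We know of no earlier sample size bound for expanded junction trees.

Our first contribution counts expanded junction trees (Sec. 3) and derives upper and lower bounds on the sample size (Sec. 4). The mechanism is simple. A node that is not needed for a maximal clique may carry any of the $2^k$ subsets of a clique of size $k$. A false edge costs a factor of about $\sqrt n$ in likelihood, but it can free a node by merging two cliques. The posterior therefore builds one large false clique and frees nodes to carry its subsets. Table 1 lists some consequences. The bounds concern the target distribution, so a better sampler cannot improve them.

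| True graph | Prior on trees | Sample size needed |
|---|---|---|
| no edges | uniform | $2^{\sqrt p+O(\log p)}$ |
| a tree | uniform | $\exp\{\Theta(\sqrt p)\}$ |
| a perfect matching | uniform | $\exp(p^{1+o(1)})$ |
| any | penalty $p^{-\gamma}$, $0\le\gamma<1/2$ | $\exp\{\Omega(p^{1/2-\gamma})\}$ |
| any | penalty $p^{-\gamma}$, $\gamma\ge1/2$ | at most $p^{O(1)}$ |

*Table 1: Sample sizes for posterior consistency with $p$ nodes, under Assumption 2.1 (in particular, bounded degree).*

Our second contribution (Sec. 5) treats more general priors. If cliques and separators have the same weight function, whatever it is, some bounded-degree graph needs $\Omega(p)$ observations. For size-dependent weights that do not penalize large cliques too heavily, we prove a trade-off between sample size and mixing time. It covers parallel and non-reversible samplers that preserve the posterior.

The effect appears at practical dimensions. For 100 observations of 200 independent standard normal variables, the uniform prior puts almost all posterior mass on graphs with a clique of more than 20 vertices (Sec. 6).

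## 2 Decomposable graphs and expanded junction trees

We follow Lauritzen (1996) for standard facts. For a decomposable graph $G$ on $\mathcal V=\{1,\dots,p\}$, let $|G|$ be its number of edges, $c(G)$ its number of maximal cliques, and $\omega(G)$ the size of a largest clique.

An *expanded junction tree* $T$ consists of a tree $t$ on the labelled nodes $1,\dots,m$, called the *skeleton*, and possibly empty sets $C_1,\dots,C_m\subseteq\mathcal V$, called its *cliques*. For every vertex $v$, the set $T_v=\{x:v\in C_x\}$ must be nonempty and connected in $t$. Joining vertices that share a clique gives a decomposable graph $g(T)$. Elmasri (2022) recommends $m=p$, the smallest value that represents every decomposable graph.

Every maximal clique of $G=g(T)$ occurs in $T$. We *reserve* one node for each, and call the other

$$s(G)=m-c(G)$$

nodes *spare*.

### 2.1 Prior and posterior probabilities

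A clique-separator prior (Green and Thomas, 2018; Elmasri, 2022, Sec. 5.2) is given by positive functions $\phi,\psi$. It assigns to $T$ the weight

$$\frac{\prod_x\phi(C_x)}{\prod_{xy\in t}\psi(C_x\cap C_y)}=\frac{\prod_{C\in \mathrm{cl}(G)}\phi(C)}{\prod_{S\in\mathrm{sep}(G)}\psi(S)}\prod_{x\text{ spare}}\frac{\phi(C_x)}{\psi(C_x)}.\tag{2.1}$$

The equality holds because all skeletons compatible with given cliques have the same separators, and in one of them each spare node is a leaf attached to a maximal clique containing it.

Let $W(G)$ be the total weight of the trees with $g(T)=G$. The posterior $\pi(T\mid Y)$ is proportional to (2.1) times $f(Y\mid g(T))$, so

$$\pi(G\mid Y)\propto W(G)f(Y\mid G).\tag{2.2}$$

This is the joint law determined by the two conditionals in Elmasri's scheme, which updates the cliques given the skeleton and redraws the skeleton uniformly given the cliques. Normalizing (2.1) separately for each skeleton would require a different skeleton update, and is not considered here. We also make no claim about the stationary law of the parallel algorithm in that paper, for which only partial balance is asserted.

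The *exponential family prior* has $\phi(C)=\exp(\alpha|C|)$ and $\psi(S)=\exp(\beta|S|)$. Since $T_v$ has $|T_v|-1$ edges, its weight is proportional to

$$w^{\sum_x|C_x|},\qquad w=\exp(\alpha-\beta).\tag{2.3}$$

Sections 3 and 4 use the weight (2.3). The experiments of Elmasri (2022) use the uniform prior $w=1$ by default. We write $\ell=\log(1+w)$, so that $w/2\le\ell\le w$ for $w\le1$.

### 2.2 Gaussian setup

The rows of the $n\times p$ matrix $Y$ are independent $N_p(0,\Theta_0^{-1})$ vectors, with joint density $f_0$. We use the hyper inverse Wishart prior with fixed $\delta>0$ and identity scale (Dawid and Lauritzen, 1993). With $D=I+Y^\top Y$ and $k=|C|$, it gives

$$f(Y_C)=\pi^{-nk/2}(\det D_C)^{-(\delta+n+k-1)/2}\prod_{i=0}^{k-1}\frac{\Gamma\{(\delta+n+i)/2\}}{\Gamma\{(\delta+i)/2\}}.\tag{2.4}$$

**Assumption 2.1.** For a fixed $b\ge1$, the graph $G_0$ of $\Theta_0$ is decomposable with maximum degree at most $b$. The eigenvalues of $\Theta_0$ lie in $[1/b,b]$, and its entries on edges have absolute value at least $1/b$. Moreover $c(G_0)\le m\le p$, and $p^{-b}\le w\le1$ when (2.3) is used.

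This assumption is in force throughout. Put $s_0=s(G_0)$, and note that $c(G_0)\ge p/(b+1)$. Limits are taken as $p\to\infty$, and limits of posterior probabilities are in probability. Unless stated otherwise, small constants $\kappa$, large constants $K$ and implied constants depend only on $b$ and $\delta$.

**Lemma 2.2.** *The following hold with probability tending to one.*

*(I) For all $P\subset\mathcal V$ and $v\notin P$, we have $f(Y_v\mid Y_P)\ge f_0(Y_v\mid Y_P)(np)^{-K(|P|+1)}$. Consequently, every decomposable $G\supseteq G_0$ satisfies*

$$f(Y\mid G)\ge f_0(Y)(np)^{-K(p+|G|)}.$$

*(II) Let $n\ge p^3$. Every decomposable $G\supseteq G_0$ with $e$ additional edges satisfies*

$$\log\frac{f(Y\mid G)}{f(Y\mid G_0)}=-\frac e2\log n+O(e\log p).$$

*For every decomposable $G\not\supseteq G_0$, the left side is at most $-\kappa n$.*

The proof is in Supplementary Material (SM) Section S2.

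## 3 Counting expanded junction trees

We begin with bounds that hold for every graph.

**Proposition 3.1.** *For every decomposable $G$ with $c(G)\le m$, and every $k\ge0$,*

$$w^{p+|G|}(1+w)^{\omega(G)s(G)}\le W(G)\le3^pp^{p+c(G)}(1+w)^{\omega(G)s(G)},\tag{3.1}$$

$$\sum_{G:\,\omega(G)\le k}W(G)\le p^{2p}(1+w)^{km}.\tag{3.2}$$

*Proof.* For the lower bound, fix a junction tree on the maximal cliques, whose sizes sum to $p+\sum_{S\in\mathrm{sep}(G)}|S|\le p+|G|$. Attach each spare node as a leaf to a largest clique, and give it an arbitrary subset of that clique.

For the upper bound in (3.1), choose the skeleton and the reserved nodes in at most $p^{p+c(G)}$ ways. Let each spare node point to the next node on the path to a nearest reserved node whose clique contains its own. Its clique is then a subset of the clique it points to. Two nodes cannot point to each other, since their cliques would be equal and each would be nearer than the other to such a reserved node. Hence the pointers lead to reserved nodes. There are at most $3^p$ pointer patterns. Given the pattern, each spare node contributes at most $(1+w)^{\omega(G)}$.

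For (3.2), choose the skeleton and root it at node 1. Choose the top node of each $T_v$. It remains to choose, at each non-root node, a subset of its parent's clique, and this contributes at most $(1+w)^k$. ∎

In particular, $G$ has $2^{\omega(G)s(G)+O(p\log p)}$ expanded junction trees. For graphs close to $G_0$ we need a smaller error term.

**Theorem 3.2.** *Let $G\supseteq G_0$ be decomposable, with $c(G)\le m$ and $e\ge1$ additional edges.*

*(I) We have $s(G)\le s_0+O(e)$ and*

$$\log\frac{W(G)}{W(G_0)}=\ell\,\omega(G)s(G)+O\{(e+s_0)\log p\}.$$

*(II) If $w\,\omega(G)\le1$ and $w\le1/(4\log p)$, then $W(G)\le p^{O(e)}W(G_0)$.*

The proof is in SM Section S1. The next lemma supplies supergraphs with a large clique and many spare nodes.

**Lemma 3.3.** *For integers $1\le k,r\le p$, there is a decomposable $G\supseteq G_0$ with*

$$\omega(G)\ge k,\qquad c(G)\le\lceil c(G_0)/r\rceil,\qquad |G|\le k^2/2+O(rp).$$

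*When $r=1$, it has at most $(k+b)^2$ additional edges.*

*Proof.* Each maximal clique of $G_0$ meets $O(1)$ others. Linking junction trees of the components in a path therefore gives a junction tree of bounded degree.

Root this tree, and repeatedly cut off a minimal rooted subtree with at least $r$ nodes. This splits it into at most $\lceil c(G_0)/r\rceil$ connected pieces of $O(r)$ nodes. Contract each piece to the union of its cliques, which preserves the junction property. The resulting graph has $O(rp)$ edges.

Now merge neighbours into one node until its clique has at least $k$ vertices. It then has at most $k+O(r)$ vertices, and at most $k+b$ if $r=1$. ∎

## 4 Sample size under exponential family priors

Write $\rho(G)=\pi(G\mid Y)/\pi(G_0\mid Y)$ for the posterior odds against the true graph. Proposition 3.1 gives $\log W(G_0)=O(p\log p)$ and $\sum_GW(G)\le\exp\{O(p^2)\}$. Thus, for $n\ge p^3$ and on the event of Lemma 2.2,

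$$\sum_{G\not\supseteq G_0}\rho(G)\le\exp(-\kappa n/2).\tag{4.1}$$

### 4.1 The false clique

**Theorem 4.1.** *(I) There is $\kappa_1>0$ such that, if $\log(np)\le\kappa_1w\sqrt p$, then*

$$\pi\Big\{\omega(G)\ge\frac{\kappa_1wp}{\log(np)}\ \Big|\ Y\Big\}\to1.$$

*The threshold is at least $\sqrt p$, so in particular $\pi(G_0\mid Y)\to0$.*

*(II) Suppose $\log p=o(\log n)$ and $\log n=o(w\sqrt p)$, and put $k=2m\ell/\log n$. For every fixed $\varepsilon>0$, the posterior probability tends to one that $|\omega(G)-k|\le\varepsilon k$ and that at most $\varepsilon k^2$ edges lie outside a largest clique.*

In (II) we have $p=o(k^2)$. Almost every edge of a posterior sample is therefore false, and to first order the size of the false clique does not depend on the true graph.

*Proof.* (I) We use the prior mass argument that goes back to Schwartz (1965). Put $\Lambda=\log(np)$ and $R=w^2p^2/\Lambda$. The hypothesis says that $p\Lambda\le\kappa_1^2R$.

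Apply Lemma 3.3 with $r=2$ and clique size $\lceil\eta wp/\Lambda\rceil$, for a small constant $\eta$. The resulting graph $G_1$ has $s(G_1)\ge\lfloor c(G_0)/2\rfloor\ge p/(3b+3)$. By (3.1) and Lemma 2.2(I),

$$\log\frac{W(G_1)f(Y\mid G_1)}{f_0(Y)}\ge\frac{\eta R}{6b+6}-O(\eta^2R+p\Lambda)\ge\frac{\eta R}{12b+12},$$

if first $\eta$ and then $\kappa_1$ are chosen small enough.

Each ratio $f(Y\mid G)/f_0(Y)$ has expectation one. By (3.2) and Markov's inequality, with probability at least $1-1/p$,

$$\sum_{\omega(G)\le\kappa_1wp/\Lambda}\frac{W(G)f(Y\mid G)}{f_0(Y)}\le p^{2p+1}\exp(\kappa_1R)\le\exp\{(3\kappa_1^2+\kappa_1)R\}.$$

For small $\kappa_1$, this is negligible beside the contribution of $G_1$.

(II) By (4.1), we need only consider supergraphs of $G_0$. Group them by $\omega=\omega(G)$ and $h=|G|-\binom\omega2$. A graph in such a group has $e=\omega^2/2+h+O(p)$ additional edges. By (3.2) and Lemma 2.2(II), the logarithm of the total odds of the group is at most

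$$\ell m\omega-\frac e2\log n+O\{(e+p)\log p\}=\frac{\log n}4\big\{k^2-(\omega-k)^2-2h+o(k^2+\omega^2+h)\big\}.$$

Now apply Lemma 3.3 with clique size $\lceil k\rceil$ and $r=\lceil k/\sqrt p\rceil\to\infty$. The resulting graph has $(1-o(1))m$ spare nodes and at most $(1+o(1))k^2/2$ edges. By (3.1) and Lemma 2.2(II), its log odds are at least $(1-o(1))k^2(\log n)/4$. There are at most $p^3$ groups, so those with $|\omega-k|>\varepsilon k$ or $h>\varepsilon k^2$ are negligible. ∎

### 4.2 Thresholds for consistency

The next theorem shows that, up to logarithmic factors in the exponent, the true graph affects the sample size only through $s_0$.

**Theorem 4.2.** *(I) If*

$$\log(np)\le\kappa\Big(w\sqrt p+\frac{w^2s_0}{\log p}\Big),$$

*then $\pi(G_0\mid Y)\to0$.*

*(II) If*

$$\log n\ge K\big(\log p+w\sqrt p+w^2s_0\log^3p\big),$$

*then $\pi(G_0\mid Y)\to1$. When $w\le p^{-1/2}$, the condition $n\ge p^K$ suffices.*

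Take $w=p^{-\gamma}$ and $1+s_0=p^{\sigma+o(1)}$. For $\gamma<1/2$, consistency sets in at

$$\log n=p^{\max(1/2-\gamma,\ \sigma-2\gamma)+o(1)}.$$

For $\gamma\ge1/2$, a polynomial sample suffices. Shrinking the skeleton does not remove the term $w\sqrt p$, even with the oracle choice $m=c(G_0)$.

*Proof.* (I) Put $\Lambda=\log(np)$ and take $\kappa\le\kappa_1/2$. By Theorem 4.1, we may assume $\Lambda>\kappa_1w\sqrt p$. The hypothesis then gives

$$\Lambda\le2\kappa w^2s_0/\log p.$$

Since $\Lambda\ge\log p$, it follows that $s_0\ge1$ and $w\sqrt p\ge(2\kappa)^{-1/2}\log p$. For small $\kappa$ we get $\Lambda\ge4\log p$, that is, $n\ge p^3$.

Apply Lemma 3.3 with $r=1$ and $k=\lceil K_1(\log p)/w\rceil\le p$. The resulting graph has $s(G)\ge s_0$ and $1\le e=O(k^2)$. Theorem 3.2(I) and Lemma 2.2(II) give

$$\log\rho(G)\ge\ell ks_0-O(s_0\log p+k^2\Lambda)\ge\{K_1/2-O(1)-O(K_1^2\kappa)\}\,s_0\log p.$$

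This tends to infinity if first $K_1$ is chosen large and then $\kappa$ small.

(II) Let $M=\log p$ if $w\le p^{-1/2}$, and otherwise let $M$ be the expression in parentheses in the statement. For $G\supseteq G_0$ with $W(G)>0$ and $e\ge1$ additional edges, we claim that

$$\log\{W(G)/W(G_0)\}\le O(eM).$$

Write $\omega=\omega(G)$. Bounded degree gives $e\ge\binom\omega2-b\omega/2$, so $\omega^2=O(e)$. Also $s(G)\le s_0+O(\min\{e,p\})\le s_0+O(\sqrt{ep})$. By Theorem 3.2(I),

$$\log\frac{W(G)}{W(G_0)}\le O\{e(\log p+w\sqrt p)\}+O\{s_0(w\omega+\log p)\}.$$

There are three cases.

- If $w\omega>1$, the last term is $O(s_0w^2\omega^2\log p)=O(ew^2s_0\log p)$.
- If $w\omega\le1$ and $w>1/(4\log p)$, it is $O(s_0\log p)=O(w^2s_0\log^3p)$. This case does not arise when $w\le p^{-1/2}$.
- Otherwise Theorem 3.2(II) applies.

This proves the claim. At most $p^{2e}$ supergraphs have $e$ additional edges. For large $K$, Lemma 2.2(II) therefore gives

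$$\sum_{G\supseteq G_0,\ |G|=|G_0|+e}\rho(G)\le n^{-2e/5}.\tag{4.2}$$

Sum over $e\ge1$ and add (4.1). ∎

For independent variables, the threshold can be located up to a polynomial factor.

**Theorem 4.3.** *Let $m=p$ and let $G_0$ have no edges. Then $\pi(G_0\mid Y)\to0$ if $n\le p^{-K}(1+w)^{\sqrt p}$, and $\pi(G_0\mid Y)\to1$ if $n\ge p^{K}(1+w)^{\sqrt p}$.*

*Proof.* The first condition implies $w\sqrt p\ge K\log p$, so Theorem 4.1(I) covers $n<p^3$. We may therefore assume $n\ge p^3$ in both parts. As $s_0=0$, Theorem 3.2(I) and Lemma 2.2(II) give, for a graph with $e$ edges,

$$\log\rho(G)=\ell\,\omega(G)s(G)-\frac e2\log n+O(e\log p).\tag{4.3}$$

Let $G_*$ consist of a clique on $\lfloor\sqrt p\rfloor$ vertices and a maximum matching on the others. Then $|G_*|\le p$ and $s(G_*)\ge p/2$, so

$$\log\rho(G_*)\ge\frac p2\{\ell\sqrt p-\log n-O(\log p)\}.$$

This proves the first part.

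For the second part, we show that every decomposable graph satisfies

$$\omega(G)s(G)\le(\sqrt p/2+2)\,e.\tag{4.4}$$

Take a perfect ordering of the maximal cliques that starts with a largest one, of size $\omega$. Let $r_j\ge1$ be the number of new vertices in the $j$th clique. Put $s'=\sum_{j\ge2}(r_j-1)$ and $h=e-\binom\omega2$. Then

$$s(G)=\omega-1+s',\qquad s'\le\sum_{j\ge2}\binom{r_j}2\le h.$$

Since $2\sqrt{r-1}\le r$, we have $r-1\le\frac12\sqrt r\sqrt{r(r-1)}$. Cauchy–Schwarz then gives $s'\le\frac12\sqrt{2ph}$. Moreover $(\omega-1)\sqrt{2h}\le(\omega-1)^2/2+h\le e$. Hence

$$\omega s(G)=\omega(\omega-1)+s'+(\omega-1)s'\le2e+\tfrac12\sqrt p\,e,$$

which is (4.4). By (4.3), $\rho(G)\le p^{-3e}$ for large $K$. Summing over the at most $p^{2e}$ graphs with $e$ edges completes the proof. ∎

## 5 General clique-separator priors

In this section $m=p$, and $W$ is defined from (2.1).

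### 5.1 Equal clique and separator weights

When $\phi=\psi$, the weight (2.1) depends only on the graph. This class includes all edge penalties. None of its members gives consistency over all the models of Assumption 2.1 when $n=o(p)$ and $b$ is large enough.

**Theorem 5.1.** *There is an absolute integer $k$ such that the following holds for $b\ge k$. Let $n\le\kappa p$, and let $\phi=\psi$ be any positive function, possibly depending on $n$ and $p$. Then there is a decomposable $G_0$ of maximum degree less than $k$ such that $\pi(G_0\mid Y)\to0$ for every $\Theta_0$ satisfying Assumption 2.1.*

*Proof.* Fix a set $A$ of $k$ vertices. Let $G_\emptyset$ have no edges, let $G_A$ have exactly the edges inside $A$, let $G_M$ be a maximum matching outside $A$, and let $G_{AM}=G_A\cup G_M$. By (2.1), the quantity

$$Q=\frac{W(G_{AM})\,W(G_\emptyset)}{W(G_M)\,W(G_A)}$$

does not depend on $\phi$. We evaluate it at $\phi=1$.

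Put $h=\lceil(p-k)/2\rceil$ and $r=\lceil p/4\rceil$. Cayley's formula and (3.1) give

$$W(G_\emptyset)=p!\,p^{p-2},\qquad W(G_A)\le3^pp^{2p}2^{k^2},\qquad W(G_M)\le12^pp^{p+h+k}.$$

To represent $G_{AM}$, give the clique $A$ to the first $r$ nodes and join them by any tree. Attach every other node to one of them. Assign the $h$ components outside $A$ to the next $h$ nodes in any order, and give the remaining nodes arbitrary subsets of $A$. Thus

$$W(G_{AM})\ge h!\,r^{p-2}2^{k(p-h-r)},\qquad p-h-r\ge p/5.$$

It follows that $Q\ge2^{kp/5-K_0p-k^2}p^{-k-4}$ for an absolute constant $K_0$. Choose $k$ so that $Q\ge\exp(2p)$ for large $p$.

For the given $\phi$, either $W(G_{AM})/W(G_M)$ or $W(G_\emptyset)/W(G_A)$ is then at least $\exp(p)$. Let $G_0$ be the graph in the denominator. The Bayes factor of its competitor is $\{f(Y_A)/\prod_{v\in A}f(Y_v)\}^{\pm1}$.

With probability tending to one, each of these $k+1$ densities is within a factor $p^{O(1)}$ of the corresponding true density. The lower bound is Lemma 2.2(I), and the upper bound is Markov's inequality. Finally, $\log\{f_0(Y_A)/\prod_{v\in A}f_0(Y_v)\}$ is a sum of $n$ independent terms with bounded mean and variance. The competitor therefore has log odds at least $p-O(n)-o(p)$, which tends to infinity for small $\kappa$. ∎

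### 5.2 Computational considerations

Theorem 4.2 repairs the posterior by making large non-maximal cliques rare. A sampler, however, needs such cliques in order to disconnect edges.

Call a Markov chain on expanded junction trees *vertex-wise* if it preserves $\pi(T\mid Y)$ and every step that deletes an edge of $g(T)$ consists of removing one vertex from some cliques, possibly with a change of skeleton. All other steps are unrestricted, and reversibility is not required. The single moves, parallel moves and skeleton updates of Elmasri (2022) are all allowed. Mixing time refers to total variation distance $1/4$ from the worst initial state.

Let $\phi(C)=\phi_{|C|}$ and $\psi(S)=\psi_{|S|}$, where the weights may depend on $p$ but not on $n$. Rescaling either sequence, or multiplying both by $\theta^j$, does not change the prior. We therefore normalize $\phi_0=\psi_0=\phi_1=1$, and put $w_j=\phi_j/\psi_j$. The exponential family has $\phi_j=1$ and $w_j=w^j$.

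**Theorem 5.2.** *Fix $a\ge1$ and suppose $\phi_j\ge p^{-aj^2}$ for all $j$. There is $K_a\ge1$, depending only on $a$ and $\delta$, such that the following holds for every fixed $\Delta\ge2$.*

*(I) Suppose $w_\Delta\ge p^{K_a-\Delta/2}$. If $\Theta_0=I$ and $n\le p^a$, then $\pi(G_0\mid Y)\to0$.*

*(II) Suppose $w_\Delta<p^{K_a-\Delta/2}$. Let $G_0$ be a clique on $\Delta+1$ vertices with one edge removed, together with isolated vertices. There is $n_0$, depending on $p$, $b$ and the priors, such that for $n\ge n_0$, with probability tending to one, every vertex-wise chain has mixing time at least $p^{\Delta/2-K_a-1}$.*

*For the exponential family with $p^{-b}\le w\le p^{-1/2}$, case (II) holds with $n_0=p^K$.*

*Proof.* (I) Take the graph $G_*$ from Theorem 4.3. Its separators are empty, and its maximal cliques contribute at least $p^{-3ap}$ to (2.1). Attach its spare nodes to the large clique and give them arbitrary subsets of size $\Delta$. Each contributes

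$$\binom{\lfloor\sqrt p\rfloor}{\Delta}w_\Delta\ge p^{K_a-1}.$$

Hence $W(G_*)\ge p^{(K_a-1)p/2-3ap}$, whereas $W(G_0)\le p^{2p}$. Lemma 2.2(I) with $b=1$ and Markov's inequality give $f(Y\mid G_*)/f(Y\mid G_0)\ge p^{-O(ap)}$, with an implied constant depending only on $\delta$. So $\rho(G_*)\to\infty$ for large $K_a$.

(II) Let $A$ be the set of $\Delta+1$ vertices, $uv$ the missing edge, and $G_1=G_0+uv$. Let $\mathcal A$ be the set of trees representing $G_1$, and let $\mathcal B\subset\mathcal A$ consist of those with a clique of size $\Delta$.

A step from $G_1$ to $G_0$ removes $u$ or $v$ from some cliques, say $u$. The new tree has the clique $A\setminus\{v\}$. This clique contains $u$, so the step did not alter it. Every such step therefore starts in $\mathcal B$.

We next bound the mass of $\mathcal B$. A tree in $\mathcal B$ has $\Delta$ spare nodes, and its nodes meeting $A$ form a subtree with at most $\Delta+1$ nodes. Replace this subtree by a star on the same nodes, centred at a node carrying $A$. Then empty one clique of size $\Delta$. The result lies in $\mathcal A$, and by (2.1) the weight has been divided by $w_\Delta$.

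To invert the map, one chooses one of at most $\Delta$ empty nodes, its former clique, and the former subtree. There are $O(1)$ choices, so

$$\pi(\mathcal B\mid Y)\le O(w_\Delta)\,\pi(\mathcal A\mid Y).$$

Any other step out of $\mathcal A$ leads to a graph $G\supsetneq G_1$ or $G\not\supseteq G_0$. The stationary flow into these graphs is at most their posterior mass. By Lemma 2.2(II), their mass divided by $\pi(\mathcal A\mid Y)$ is at most $n^{-1/2}$ times a factor independent of $n$. The same bound holds for $\pi(\mathcal A\mid Y)$ itself. Choose $n_0$ so that both are at most $p^{-\Delta}$.

For the exponential family, Theorem 3.2(I) with $s_0=\Delta-1$ gives $\rho(G_1)=p^{O(1)}n^{-1/2}$. By (4.1) and (4.2), the graphs above have total odds $O(n^{-4/5})$. Hence $n_0=p^K$ suffices.

The stationary flow out of $\mathcal A$ is thus at most $\Phi\,\pi(\mathcal A\mid Y)$, where $\Phi=O(w_\Delta)+p^{-\Delta}$. We finish with the usual bottleneck argument (Levin and Peres, 2017, Ch. 7). Started from the posterior conditioned on $\mathcal A$, the chain leaves $\mathcal A$ within $\tau$ steps with probability at most $\tau\Phi$. Since $\pi(\mathcal A\mid Y)\le1/2$, the mixing time is at least $1/(4\Phi)\ge p^{\Delta/2-K_a-1}$. ∎

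By comparison, the sampler of Giudici and Green (1999) proposes the deletion of $uv$ with probability $1/\binom p2$ at each graph update, whatever $\Delta$ is.

## 6 A numerical example

Take $(n,p)=(100,200)$, $m=p$, $\delta=1$ and $w=1$, as in the high-dimensional simulation of Elmasri (2022). Unlike in that simulation, let $\Theta_0=I$.

Let $G_c$ be the complete graph and put $q=\operatorname{tr}(Y^\top Y)$. The arithmetic-geometric mean inequality gives $\det D=\det(I_n+YY^\top)\le(1+q/100)^{100}$. By (2.4),

$$\log\frac{f(Y\mid G_c)}{f_0(Y)}\ge10^4\log2+\sum_{i=1}^{200}\sum_{j=0}^{49}\log\Big(\frac i2+j\Big)+\frac q2-15000\log\Big(1+\frac q{100}\Big).$$

The double sum is at least

$$\log(200!/2^{200})+2\int_0^{100}\!\!\int_0^{49}\log(x+y)\,dy\,dx>41700.$$

The terms in $q$ are smallest at $q=29900$, where their sum exceeds $-70607$. The log ratio therefore exceeds $-22000$ for every $Y$.

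By (3.1), $\log W(G_c)\ge39800\log2>27587$. By (3.2), the graphs with $\omega(G)\le20$ have total weight below $\exp(4892)$. Since each $f(Y\mid G)/f_0(Y)$ has expectation one,

$$\mathbb E\,\pi\{\omega(G)\le20\mid Y\}\le\exp(4892+22000-27587)=\exp(-695).$$

On such data, a chain that returns graphs with small cliques is not sampling from (2.2).

## 7 Discussion

Non-maximal cliques leave the likelihood unchanged, but their number can dominate the posterior. Within the exponential family, Theorem 4.2 gives a concrete repair for the models of Assumption 2.1. Setting $\beta-\alpha=\frac12\log p$ restores a polynomial sample size, and no smaller multiple of $\log p$ does. Theorem 5.2 shows that the repaired posterior can force a mixing time whose exponent grows linearly with the degree.

These results do not contradict good empirical performance. A chain started at the no-edge graph and stopped early may estimate $G_0$ well without approaching its target. Explaining such behaviour would require an analysis of the chain before equilibrium.

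Some questions remain. The bounds of Theorem 4.2 differ by logarithmic factors in the exponent when $s_0$ is large, and we have not optimized the degree of the polynomial sample size. Priors that cap the clique size lie outside our theorems. It is open whether they can give both consistency and fast mixing on expanded junction trees.

## References

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21.

Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.

Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* 76.

Giudici, P. and Green, P. J. (1999). Decomposable graphical Gaussian model determination. *Biometrika* 86.

Green, P. J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* 100.

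Green, P. J. and Thomas, A. (2018). A structural Markov property for decomposable graph laws that allows control of clique intersections. *Biometrika* 105.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. *Electron. J. Stat.* 15.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

Niu, Y., Pati, D. and Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. *Bernoulli* 27.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

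Thomas, A. and Green, P. J. (2009). Enumerating the junction trees of a decomposable graph. *J. Comput. Graph. Statist.* 18.

# Supplementary material

## S1 Proof of Theorem 3.2

A *list for $G$* is a sequence $\mathcal C$ of $m$ complete sets of $G$ that includes every maximal clique. Let $\mu(\mathcal C)$ be the number of compatible skeletons. Then

$$W(G)=\sum_{\mathcal C}\mu(\mathcal C)\,w^{\sum_x|C_x|}.$$

For $S\subseteq\mathcal V$, consider the $m_S$ nodes whose cliques contain $S$. Link two of them if the intersection of their cliques strictly contains $S$. Call the connected components $F_1,\dots,F_{q_S}$ the *$S$-classes*.

Thomas and Green (2009) show that the junction trees are obtained by choosing, independently for each $S$, a set of $q_S-1$ edges that joins the $S$-classes into a tree. These are the edges with separator $S$. Consequently

$$\mu(\mathcal C)=\prod_{S:\,m_S>0}\nu_S,\qquad\nu_S=m_S^{q_S-2}\prod_i|F_i|,\qquad1\le\nu_S\le p^{2(q_S-1)}.\tag{S1}$$

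They state this for maximal cliques. It applies to our lists because adding a private vertex to every set makes the sets maximal without changing the compatible skeletons.

Let $X$ be the set of endpoints of the additional edges, so $|X|\le2e$. Let $X^+$ consist of $X$ and its neighbours in $G_0$, so $|X^+|=O(e)$. Every complete set of $G$ that meets $X$ lies in $X^+$.

The maximal cliques disjoint from $X$ are the same in $G$ and $G_0$. Call them *common*. Each vertex lies in $O(1)$ maximal cliques of $G_0$, so all but $O(e)$ of these cliques are common. This proves $s(G)\le s_0+O(e)$.

### S1.1 Part (I)

Put $N=e+s_0$. We first show that any list $\mathcal C$ for $G$ and any list $\mathcal C'$ for $G_0$ satisfy

$$\log\{\mu(\mathcal C)/\mu(\mathcal C')\}=O(N\log p).\tag{S2}$$

In each list, set aside one node for each common clique, and call the other $O(N)$ nodes *exceptional*. An exceptional clique either lies in $X^+$ or has at most $b+1$ vertices. The union $U$ of the exceptional cliques of both lists therefore has size $O(N)$. In each list, only $O(N)$ nodes are exceptional or meet $U$. Now compare the factors in (S1).

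- If $S\not\subseteq U$, then $S$ lies in no exceptional clique, so $\nu_S$ is the same in both lists.
- A skeleton edge with separator $\emptyset\ne S\subseteq U$ joins two nodes meeting $U$. These sets $S$ thus have $\sum_S(q_S-1)=O(N)$, and contribute $p^{O(N)}$ in each list.
- For $S=\emptyset$, both lists have $m_S=m$. The classes with no exceptional node and no node meeting $U$ agree, and there are $O(N)$ other classes. The two factors differ by $p^{O(N)}$.

This proves (S2).

It remains to sum the weights of the lists. Write $s=s(G)$ and $\|G\|=\sum_{C\in\mathrm{cl}(G)}|C|$. Place the maximal cliques in $m!/s!$ ways, and fill the other nodes with arbitrary complete sets. Each list arises at least once and at most $\binom ms$ times. The sum of $w^{|C|}$ over complete sets lies between $(1+w)^{\omega(G)}$ and $p(1+w)^{\omega(G)}$. Hence

$$\sum_{\mathcal C}w^{\sum_x|C_x|}=m!\,w^{\|G\|}(1+w)^{\omega(G)s}\,p^{O(s)}.$$

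For $G_0$, the same expression is $m!\,w^{\|G_0\|}p^{O(s_0)}$.

In either graph, the maximal cliques that are not common are maximal cliques of the subgraph induced by $X^+$. That subgraph has $O(e)$ vertices and edges, so their sizes sum to $O(e)$. Thus $\|G\|-\|G_0\|=O(e)$. Since $p^{-b}\le w\le1$ and $s=O(N)$, part (I) follows from (S2). ∎

### S1.2 Part (II)

Let $H=G-X=G_0-X$, and define $W(H)$ with $m$ nodes on the vertex set $\mathcal V\setminus X$. We compare both $W(G)$ and $W(G_0)$ with $W(H)$.

**Step 1: $W(G)\le p^{O(e)}W(H)$.** Deleting $X$ from every clique maps trees for $G$ to trees for $H$. Fix an image and root its skeleton. A preimage is specified by subtrees $T_v$, $v\in X$, with each node in at most $\omega(G)$ of them. Its weight relative to the image is $\prod_{v\in X}w^{|T_v|}$.

Let $d_x$ be the degree of node $x$. Write $d(Z)=\sum_{x\in Z}d_x$ for a set $Z$ of nodes, and put $B=\{x:d_x>1/(4w)\}$.

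Keep each skeleton edge independently with probability $2w/(1+2w)$. For a subtree $\tau$, let $P(\tau)$ be the probability that $\tau$ is exactly the set reached downwards from its top node along kept edges. Then

$$\sum_\tau P(\tau)=m,\qquad P(\tau)\ge(2w)^{|\tau|-1}\prod_{x\in\tau}(1+2w)^{-d_x}.$$

Since $2w\le1$ and $\exp(1/2)<2$,

$$w^{|\tau|}\le P(\tau)\prod_{x\in\tau}\tfrac12\exp(2wd_x)\le P(\tau)\exp\{2w\,d(B\cap\tau)\}.$$

As $w\,\omega(G)\le1$, the preimages have total relative weight at most $m^{|X|}\exp\{2d(B)\}$.

Given a list for $H$, all compatible skeletons have equal weight. It therefore suffices to show that $\mathbb E\exp\{2d(B)\}=O(1)$ for a uniformly random compatible skeleton.

By the weighted form of Cayley's formula, the choices underlying (S1) give

$$\sum_t\prod_xz_x^{d_x}=\prod_{S:\,q_S\ge2}\Big[\Big(\sum_{x:\,C_x\supseteq S}z_x\Big)^{q_S-2}\prod_i\sum_{x\in F_i}z_x\Big].$$

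Fix a set $Z$ of nodes. Put $z_x=z=\exp(3)$ on $Z$ and $z_x=1$ elsewhere. If $j_S$ nodes of $Z$ contain $S$, the factor for $S$ is at most $\nu_S\exp(2zj_S)$, because $q_S\le m_S$. Cliques of $H$ have at most $b+1$ vertices, so $\sum_Sj_S\le2^{b+1}|Z|$. Thus $\mathbb E\exp\{3d(Z)\}\le K^{|Z|}$.

Finally, $d(B)\ge|B|/(4w)\ge|B|\log p$. Summing over the possible values of $B$,

$$\mathbb E\exp\{2d(B)\}\le\sum_Zp^{-|Z|}\,\mathbb E\exp\{3d(Z)\}\le(1+K/p)^m=O(1).$$

**Step 2: $W(H)\le p^{O(e)}W(G_0)$.** Regard the product in (S1) as defined for any sequence of at most $p$ sets. Appending a set $A$ with $|A|\le b+1$ changes only the $O(1)$ factors with $S\subseteq A$.

For such an $S$, the number $m_S$ increases by one. The new node merges at most $b+1$ classes, because all nodes containing $S$ and a given vertex of $A\setminus S$ lie in one class. Also $(1+1/m_S)^{q_S}\le3$ when $m_S>0$. Appending or deleting such a set therefore changes the product by a factor $p^{O(1)}$.

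Suppose $G_0$ has $j=O(e)$ maximal cliques that are not common. Every list for $H$ contains the common cliques. After one node is set aside for each, at least $j$ nodes remain, since $m\ge c(G_0)$. By a fixed rule, overwrite $j$ of them with the other maximal cliques of $G_0$.

The result is a list for $G_0$. Both $\mu$ and $w^{\sum_x|C_x|}$ change by factors $p^{O(e)}$. Each image has $p^{O(e)}$ preimages, since a preimage is determined by the overwritten nodes and their former cliques. This proves Step 2, and with it part (II). ∎

## S2 Proof of Lemma 2.2

### S2.1 Part (I)

By Markov's inequality, $\operatorname{tr}D\le np^2$ with probability tending to one. Work on this event. Put $j=|P|$ and $d=\det D_{P\cup\{v\}}/\det D_P$. By (2.4),

$$f(Y_v\mid Y_P)=\pi^{-n/2}\,\frac{\Gamma\{(\delta+n+j)/2\}}{\Gamma\{(\delta+j)/2\}}\,(\det D_P)^{-1/2}\,d^{-(\delta+n+j)/2}.$$

The Schur complement $d$ is the minimum of $\zeta^\top D\zeta$ over vectors supported on $P\cup\{v\}$ with $\zeta_v=1$. Take the vector $\zeta$ that gives the residual of the true regression of $v$ on $P$. The residual variance is $\sigma^2=\zeta^\top\Theta_0^{-1}\zeta\ge\|\zeta\|^2/b$. Thus $\|Y\zeta\|^2\ge d-b\sigma^2$. Maximizing over $\sigma^2$,

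$$f_0(Y_v\mid Y_P)\le(2\pi\sigma^2)^{-n/2}\exp\Big(\frac b2-\frac d{2\sigma^2}\Big)\le\Big(\frac{2\pi d}n\Big)^{-n/2}\exp\Big(\frac{b-n}2\Big).$$

The ratio of gamma functions increases with $j$. By Stirling's formula, it is at least $\kappa n^{-1/2}(n/2)^{n/2}\exp(-n/2)$. Since $d\le np^2$ and $\det D_P\le(np^2)^j$,

$$\frac{f(Y_v\mid Y_P)}{f_0(Y_v\mid Y_P)}\ge\kappa'n^{-1/2}(np^2)^{-j-\delta/2}.$$

This is the first assertion. For the second, multiply along a perfect numbering of $G$, taking $P$ to be the earlier neighbours of $v$. Both $f(Y\mid G)$ and $f_0(Y)$ factorize in this way when $G\supseteq G_0$. ∎

### S2.2 Part (II)

We split the Bayes factor into single-edge steps, as in Niu et al. (2021). We control their sum by a concavity argument of the kind used by Rothman et al. (2008).

Put $\hat\Sigma=D/n$ and $\epsilon=\sqrt{(\log p)/n}$, so that $p\epsilon\to0$. By Bernstein's inequality and a union bound, all entries of $\hat\Sigma-\Theta_0^{-1}$ are $O(\epsilon)$ with probability tending to one. On this event, the eigenvalues of $\hat\Sigma$ lie in $[1/(2b),2b]$.

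Let $L(\Theta)=\log\det\Theta-\operatorname{tr}(\Theta\hat\Sigma)$. Let $L_G$ be its maximum over positive definite matrices supported on the diagonal and the edges of $G$. By Lauritzen (1996, Ch. 5),

$$L_G=-p-\sum_{C\in\mathrm{cl}(G)}\log\det\hat\Sigma_C+\sum_{S\in\mathrm{sep}(G)}\log\det\hat\Sigma_S.$$

The maximizer is $\sum_C[(\hat\Sigma_C)^{-1}]^0-\sum_S[(\hat\Sigma_S)^{-1}]^0$, where $[\cdot]^0$ pads with zeros. Its inverse agrees with $\hat\Sigma$ on the diagonal and on the edges of $G$.

Let $\hat\Theta$ be the maximizer for $G_0$. The same formula with $\Theta_0^{-1}$ in place of $\hat\Sigma$ gives $\Theta_0$. By bounded degree, $\hat\Theta-\Theta_0$ has operator norm $O(\epsilon)$. Hence all entries of $\hat\Theta^{-1}-\hat\Sigma$ are $O(\epsilon)$.

Let $G$ be any decomposable graph, with $e$ edges outside $G_0$, and let $\Theta$ be its maximizer. Put $x=\|\Theta-\hat\Theta\|_F$, and let $\lambda_i>-1$ be the eigenvalues of $\hat\Theta^{-1/2}(\Theta-\hat\Theta)\hat\Theta^{-1/2}$. Using $\lambda-\log(1+\lambda)\ge\lambda^2/\{2(1+|\lambda|)\}$, we get

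$$\begin{aligned}L_G-L_{G_0}&=\operatorname{tr}\{(\Theta-\hat\Theta)(\hat\Theta^{-1}-\hat\Sigma)\}-\sum_i\{\lambda_i-\log(1+\lambda_i)\}\\&\le K\epsilon\sqrt e\,x-\kappa\min(x,x^2).\end{aligned}$$

Here $\epsilon\sqrt e\le p\epsilon\to0$. If $G$ misses an edge of $G_0$, then $x\ge1/(2b)$. Therefore

$$0\le L_G-L_{G_0}\le O(e\epsilon^2)\ \text{ if }G\supseteq G_0,\qquad L_G-L_{G_0}\le-\kappa'\ \text{ otherwise}.\tag{S3}$$

Two nested decomposable graphs are joined by single-edge additions through decomposable graphs, and each new edge $uv$ lies in a unique maximal clique $S\cup\{u,v\}$ (Frydenberg and Lauritzen, 1989). The addition multiplies (1.1) by

$$\frac{f(Y_{S\cup\{u,v\}})\,f(Y_S)}{f(Y_{S\cup\{u\}})\,f(Y_{S\cup\{v\}})},$$

and acts in the same way on any clique-separator product (Giudici and Green, 1999).

Put $j=|S|$. Let $d_u,d_v$ be the Schur complements of $u,v$ given $S$ in $D$, and let $r$ be the corresponding partial correlation. By (2.4), the factor equals

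$$\frac{\Gamma\{(\delta+n+j+1)/2\}\,\Gamma\{(\delta+j)/2\}}{\Gamma\{(\delta+n+j)/2\}\,\Gamma\{(\delta+j+1)/2\}}\,(d_ud_v)^{-1/2}(1-r^2)^{-(\delta+n+j+1)/2}.$$

The gamma term is of order $\sqrt{n/(j+1)}$, and $d_u,d_v$ are of order $n$. The same addition increases $L_G$ by $\xi=-\log(1-r^2)\ge0$. It thus changes $\log f(Y\mid G)$ by

$$-\tfrac12\log n+O(\log p)+\tfrac12\{n+O(p)\}\,\xi.$$

If $G\supseteq G_0$, sum these changes from $G_0$ to $G$. By (S3), the last terms total $O(ne\epsilon^2)=O(e\log p)$, which gives the first assertion.

Otherwise, sum from the no-edge graph to $G$ and to $G_0$. The eigenvalue bounds give $L_{G'}=O(p)$ for every $G'$, so

$$\log\frac{f(Y\mid G)}{f(Y\mid G_0)}=\frac n2(L_G-L_{G_0})+O(p^2\log n).$$

Since $n\ge p^3$, the error is $o(n)$, and (S3) gives the second assertion. ∎
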